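\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Probability of Quota Violations in Divisor Methods with Nonzero Allocations for Any Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A divisor method that guarantees every state a seat can violate quota. Wunder and Cutrone computed the probability of this event for three states under the asymptotic uniform distribution on populations. This paper treats any number $n\ge3$ of states under the same distribution. We give an exact formula for every house size $M\ge n$. For the five classical methods we find its limit as $M\to\infty$, with an error bound.

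We then let $n\to\infty$ with $M/n\to\infty$. For the Adams and modified Jefferson methods, the probability tends to $\frac12(1-\sqrt{3/5})\approx0.113$ when $M/n^{3/2}\to\infty$, and one formula describes it below, at and above the threshold $M\asymp n^{3/2}$. For the modified Webster, Huntington-Hill and Dean methods it is $\rho^{n+o(n)}$ with $\rho\approx0.731$. If first $M\to\infty$ and then $n\to\infty$, the guaranteed seat causes about $92\%$ of the violations of these three methods, and a vanishing fraction of those of the other two.
\end{abstract}

\section{Introduction and Foundations}

\subsection{Background on Apportionment}
Suppose $M$ seats are to be shared among $n$ states with positive populations, where $M\ge n\ge3$. A \emph{divisor method} is specified by a strictly increasing function $\delta:\{0,1,2,\dots\}\to[0,\infty)$. A state that holds $k$ seats has priority equal to its population divided by $\delta(k)$. The seats are awarded one at a time, each to the state of highest priority \cite{BY}.

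The \emph{standard quota} $q$ of a state is $M$ times its share of the total population. A \emph{quota violation} occurs if some state receives fewer than $\lfloor q\rfloor$ or more than $\lceil q\rceil$ seats. When $q$ is not an integer, this means that the number of seats differs from $q$ by more than $1$.

\subsection{Nonzero Allocation Constraints}
We always take $\delta(0)=0$, so that every state receives a first seat before any state receives a second. The \emph{five classical methods} are listed below, with their offsets $\beta=\lim_{k\to\infty}(\delta(k)-k)$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Method & $\delta(k)$ for $k\ge1$ & $\beta$\\
\midrule
Adams & $k$ & $0$\\
Modified Jefferson & $k+1$ & $1$\\
Modified Webster & $k+1/2$ & $1/2$\\
Huntington-Hill & $\sqrt{k(k+1)}$ & $1/2$\\
Dean & $2k(k+1)/(2k+1)$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
The next two definitions are from Wunder and Cutrone \cite{WC}, who give the second for $n=3$.

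\begin{definition}
A quota violation is \emph{caused by nonzero allocations} if the smallest state receives exactly one seat, and apportioning all $M$ seats among the other $n-1$ states produces no quota violation.
\end{definition}

\begin{definition}
Draw populations $(1,x_1,\dots,x_{n-1})$ uniformly from $1<x_1<\dots<x_{n-1}<h$. The probability of an event under the \emph{asymptotic uniform distribution} is the limit of its probability as $h\to\infty$. Under this distribution, let $P(n,M)$ be the probability of a quota violation, and let $C(n,M)$ be the probability of a quota violation caused by nonzero allocations.
\end{definition}

\section{Main Results}
Wunder and Cutrone determined $P(3,M)$ and its limit (Theorem \ref{thm:WC} below). Our first two theorems extend these results to every $n$, and the last two describe the behavior as $n$ grows. Throughout, $m=n-1$ and $z_+=\max(z,0)$, and $z_+^0$ means $\one\{z>0\}$.

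\begin{theorem}[Exact Probability]\label{thm:exact}
For any divisor method with $\delta(0)=0$ and all $M\ge n\ge3$, we have $P(n,M)=1-Q_{(-1,1)}(n,M)$ and $C(n,M)=Q_{(-2,-1)}(n,M)$, where
\[
Q_I(n,M)=m\sum_{a}\delta(a_1)\int_{\delta(a_1)}^\infty\int_0^\infty
\one\Big\{a_1-\frac{M\delta(a_1)}{s}\in I\Big\}\,B_a(s,\lambda)\,ds\,\frac{d\lambda}{\lambda^{m+1}}.
\]
The sum is over vectors $a$ of $m$ positive integers with sum $M-1$. For $2\le i\le m$ put
\[
l_i=\max\{\delta(a_i-1),\,(a_i-1)s/M\},\qquad u_i=\min\{\delta(a_i),\,(a_i+1)s/M,\,\lambda\}.
\]
Then $B_a(s,\lambda)=0$ if $l_i\ge u_i$ for some $i$, and otherwise
\[
B_a(s,\lambda)=\sum_{E\subseteq\{2,\dots,m\}}\frac{(-1)^{|E|}}{(m-2)!}
\Big(s-\delta(a_1)-\sum_{i=2}^m l_i-\sum_{i\in E}(u_i-l_i)\Big)_+^{m-2}.
\]
\end{theorem}

\begin{theorem}[Limit as $M\to\infty$]\label{thm:limit}
Fix $n\ge3$ and one of the five classical methods. Let $g_r(d)$ be the length of $\{x\in(0,1):-\beta<d+rx<1-\beta\}$ if $|d|<1$, and $0$ otherwise. With $*$ denoting convolution, put
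\[
Q_I(n,\infty)=m\int_{-\infty}^\infty\int_0^1x\,\one\{-\beta-rx\in I\}\;g_r^{*(m-1)}(\beta+rx-1)\,dx\,dr.
\]
Then $P(n,M)\to P(n,\infty):=1-Q_{(-1,1)}(n,\infty)$ and $C(n,M)\to C(n,\infty):=Q_{(-2,-1)}(n,\infty)$. The errors are $O_n(\ln M/M)$ for the Huntington-Hill and Dean methods, and $O_n(1/M)$ for the other three. For four states,
\[
P(4,\infty)=\begin{cases}
18\ln3-\frac{33}{2}\ln2-8&\text{if }\beta=0,\\[2pt]
\frac{27}{8}\ln3-\frac72\ln2-\frac{19}{16}&\text{if }\beta=\frac12,\\[2pt]
0&\text{if }\beta=1.
\end{cases}
\]
\end{theorem}

\begin{theorem}[Many States: Adams and Jefferson]\label{thm:AJ}
Let $\kappa(\theta)=\theta^2$ for the Adams method and $\kappa(\theta)=2+2\theta-\theta^2$ for the modified Jefferson method. Let $\xi,\eta$ be independent normal variables with mean $0$ and variance $\frac13$. Put
\[
\gamma=\frac{2M}{m^{3/2}},\qquad
\theta=\operatorname{frac}\Big(\frac{2M}{m}-\gamma\xi\Big),\qquad
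\Psi_\gamma(z)=\frac1\gamma\sum_{l=0}^\infty\Big(z-\frac l\gamma\Big)_+,
\]
where $\operatorname{frac}$ denotes the fractional part. If $n\to\infty$ and $M/n\to\infty$, then for either method $C(n,M)\to0$ and
\begin{equation}\label{eq:AJ}
P(n,M)=1-\EE\exp\Big\{-\Psi_\gamma\Big(\eta-\xi-\frac{\kappa(\theta)}{\gamma}\Big)\Big\}+o(1).
\end{equation}
In particular, under the same assumptions:
\begin{enumerate}
\item If $M/n^{3/2}\to\infty$, then $P(n,M)\to\frac12\big(1-\sqrt{3/5}\big)$ for both methods.
\item If $M/n^{3/2}\to0$, then $P(n,M)\to0$ for the modified Jefferson method.
\item If $M/n^{3/2}\to0$, then for the Adams method $P(n,M)\to\frac38$ when $2M/m$ is an integer, and $P(n,M)\to0$ when $2M/m$ stays bounded away from the integers.
\end{enumerate}
\end{theorem}

For the remaining methods, let $W$ and $X$ be independent and uniform on $(-\frac12,\frac12)$ and $(0,1)$, respectively, and put
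\[
\varphi=\EE e^{tW}=\frac{\sinh(t/2)}{t/2},\qquad
\chi=\EE e^{-tX/2}=\frac{1-e^{-t/2}}{t/2}.
\]
The variable $W-X/2$ has negative mean and takes positive values, so $\varphi\chi$ has a unique minimizer $t>0$. Fix this $t$ and put $\rho=\varphi\chi<1$. Numerically, $t\approx2.621$ and $\rho\approx0.731$. The \emph{tilted laws} of $W$ and $X$ have densities $e^{tw}/\varphi$ and $e^{-tx/2}/\chi$. Under these laws, let $\mu$ be the mean of $X$ and $\nu^2$ the variance of $W-X/2$.

\begin{theorem}[Many States: Webster, Huntington-Hill and Dean]\label{thm:W}
For the modified Webster, Huntington-Hill and Dean methods:
\begin{enumerate}
\item If $n\to\infty$ and $M/n\to\infty$, then $P(n,M)=\rho^{\,n+o(n)}$.
\item Let $K=2e^{-t/2}/(\rho\varphi t^3\mu^2\nu\sqrt{2\pi})$. As $n\to\infty$,
\[
P(n,\infty)\sim K(e^t+e^{-t})\,m^{-3/2}\rho^m,\qquad
C(n,\infty)\sim K(e^t-1)\,m^{-3/2}\rho^m.
\]
Hence $C(n,\infty)/P(n,\infty)\to(e^t-1)/(e^t+e^{-t})\approx0.922$.
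\end{enumerate}
\end{theorem}

The resulting values of $P(n,\infty)$ show that the three-state ranking of the methods does not persist. The first two entries of the last column follow from Theorem \ref{thm:AJ}(1) by letting $M$ grow fast enough.
\begin{center}
\begin{tabular}{lccc}
\toprule
Method & $n=3$ \cite{WC} & $n=4$ & $n\to\infty$\\
\midrule
Adams & $0.386$ & $0.338$ & $0.113$\\
Modified Jefferson & $0$ & $0$ & $0.113$\\
Modified Webster, Huntington-Hill, Dean & $0.193$ & $0.094$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

\section{Assumptions and Background Information}
Integer quotas and ties between finite priorities have probability zero, and we ignore them. The result being extended is the following.

\begin{theorem}[{\cite[Theorems 5.12 and 5.16]{WC}}]\label{thm:WC}
For the five classical methods,
\[
P(3,M)=C(3,M)=\sum_{k=\lceil M/2\rceil}^{M-1}M\Big(\frac1k-\frac1{k+D(k)}\Big),
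\]
where
\[
D(k)=\frac{(M-k)\delta(k-1)-k\delta(M-k-1)}{\delta(k-1)+\delta(M-k-1)}.
\]
As $M\to\infty$, this tends to $2\ln2-1$, $\ln2-\frac12$ and $0$ for $\beta=0$, $\frac12$ and $1$, respectively.
\end{theorem}

The other close antecedent is the work of Janson \cite{J}. For $\delta(k)=k+\beta$ and a fixed number of states, he found the joint limit law of the differences between seats and quotas (his Theorem 3.7 and Section 6). In his Section 7 he used it to compute violation probabilities in examples. We borrow his device of stopping the method at the moment a seat is awarded. Definition \ref{def:model} below is his limit law with the last seat removed, and Lemma \ref{lem:marg} adapts his computation of its marginals.

Besides the central limit theorem, we use the following standard facts. We write $o_p$ and $O_p$ for orders of magnitude in probability, and ``with high probability'' means with probability tending to $1$.

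\begin{lemma}\label{lem:tools}
Let $X_1,X_2,\dots$ be independent and uniform on $(0,1)$. Let $Y_1,Y_2,\dots$ be independent, identically distributed and bounded, with a bounded density.
\begin{enumerate}
\item[(a)] If $\ell_m\to0$, then an interval in $[0,1]$ of length $\ell\le\ell_m$ contains $m\ell+o_p(\sqrt m)$ of $X_1,\dots,X_m$, uniformly over all such intervals. This follows from Donsker's theorem \cite[Chapter 3]{SW}.
\item[(b)] $\sup_{0<\ell\le1}\#\{i\le m:X_i>1-\ell\}/(m\ell)=O_p(1)$. This follows from Daniels' theorem \cite[Section 9.1]{SW}.
\item[(c)] If $\EE Y_1=0$, the density of $(Y_1+\dots+Y_m)/\sqrt m$ converges uniformly to the centered normal density with the variance of $Y_1$ \cite[Section XV.5]{F}.
\item[(d)] If $\EE Y_1<z<\operatorname{ess\,sup}Y_1$, then $-\frac1m\ln\PP(Y_1+\dots+Y_m\ge mz)\to\sup_u(uz-\ln\EE e^{uY_1})$, and the limit is locally Lipschitz in $z$. This is Cram\'er's theorem \cite[Section 2.2]{DZ}.
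\end{enumerate}
\end{lemma}

\section{Quota Violations via the Final-Seat Multiplier}
This section removes the smallest state from the problem. It then introduces coordinates in which the rounding errors of the other states are conditionally independent.

\subsection{Removing the Smallest State}
Let $X_1,\dots,X_m$ be independent and uniform on $(0,1)$, with sum $S$ and shares $p_i=X_i/S$. Let $a=(a_1,\dots,a_m)$ be the apportionment of $M-1$ seats for these populations, and let $J$ be the state that would receive seat number $M$. Put $\Delta_i=a_i-Mp_i$, so that $\sum_i\Delta_i=-1$. We say that state $i$ \emph{violates} if $|\Delta_i|>1$, and we let $N$ be the number of violating states. For an interval $I$, define the event
\[
\mathcal E_I=\{\Delta_J\in I,\text{ and }|\Delta_i|<1\text{ for all }i\ne J\}.
\]
The next lemma is an almost sure form of the stabilization stated in \cite[Section 4.4]{WC}.

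\begin{lemma}\label{lem:reduce}
$P(n,M)=\PP(N\ge1)=1-\PP(\mathcal E_{(-1,1)})$ and $C(n,M)=\PP(\mathcal E_{(-2,-1)})$.
\end{lemma}

\begin{proof}
Up to order and scale, the populations at cutoff $h$ are distributed as $(\varepsilon,X_1+\varepsilon,\dots,X_m+\varepsilon)$ with $\varepsilon=1/(h-1)$. Fix $X$ with no ties and no integer $Mp_i$. For all small $\varepsilon$, the smallest state receives exactly one seat and has quota in $(0,1)$. The other states receive $a$, and their quotas have the same integer parts as the numbers $Mp_i$. So there is a violation exactly when $N\ge1$.

Without the smallest state, state $J$ receives one more seat and nothing else changes. That apportionment satisfies quota exactly on $\mathcal E_{(-2,0)}$. On this event, $N\ge1$ is equivalent to $\Delta_J<-1$. Dominated convergence completes the proof.
\end{proof}

\subsection{The Multiplier and Its Distribution}
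Define the \emph{final-seat multiplier} $\lambda$, and the quantities that go with it, by
\[
\lambda=\frac{\delta(a_J)}{X_J},\qquad y_i=\lambda X_i,\qquad W_i=a_i-y_i,\qquad r=\frac{1+\sum_iW_i}{S}.
\]
Since $\lambda S=M-1-\sum_iW_i$, we have
\begin{equation}\label{eq:basic}
\frac MS=\lambda+r,\qquad\Delta_i=W_i-rX_i.
\end{equation}
Let $\F$ be the $\sigma$-field generated by $(a,J,\lambda)$.

\begin{lemma}\label{lem:density}
With respect to counting measure in $(a,J)$ and Lebesgue measure in the other variables, $(a,J,\lambda,(y_i)_{i\ne J})$ has density $\delta(a_J)\lambda^{-m-1}$ on the set
\[
\delta(a_J)<\lambda,\qquad\delta(a_i-1)<y_i<\min\{\delta(a_i),\lambda\}\quad(i\ne J).
\]
In particular, given $\F$, the $y_i$ with $i\ne J$ are independent and uniform on these intervals.
\end{lemma}

\begin{proof}
Seats are awarded in increasing order of the numbers $\delta(k)/X_i$. Hence $(a,J,\lambda)$ takes a given value exactly when $\lambda X_J=\delta(a_J)$ and $\delta(a_i-1)<\lambda X_i<\delta(a_i)$ for $i\ne J$. The conditions $X_i<1$ become $y_i<\lambda$. The substitution $X_J=\delta(a_J)/\lambda$, $X_i=y_i/\lambda$ has Jacobian $\delta(a_J)\lambda^{-2}\lambda^{-(m-1)}$.
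\end{proof}

The five classical methods satisfy $k\le\delta(k)\le k+1$. For them it follows, using $S<m$, that
\begin{equation}\label{eq:bounds}
|W_i|\le1,\qquad\lambda>M/m-2,
\end{equation}
and that $\F$ confines each $X_i$ to an interval of length at most $2/\lambda$. The three methods with $\beta=\frac12$ also satisfy
\begin{equation}\label{eq:near}
0\le k+\tfrac12-\delta(k)\le\frac1{4k}\qquad(k\ge1).
\end{equation}

\section{Probability of Quota Violations for a Fixed Number of States}

\subsection{An Exact Probability Function}
\begin{proof}[Proof of Theorem \ref{thm:exact}]
By Lemma \ref{lem:reduce} it suffices to show that $\PP(\mathcal E_I)=Q_I(n,M)$. By symmetry, $\PP(\mathcal E_I)=m\PP(\mathcal E_I,\,J=1)$. Apply Lemma \ref{lem:density}, and replace the variable $y_m$ by $s=y_1+\dots+y_m$, where $y_1=\delta(a_1)$. Then $\Delta_i=a_i-My_i/s$. The condition $\Delta_1\in I$ is the indicator in the theorem, and for $i\ge2$ the conditions on $y_i$ combine to $l_i<y_i<u_i$.

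For fixed $a$, $s$ and $\lambda$, the remaining integral is therefore the convolution of the $m-1$ functions $\one_{(l_i,u_i)}$, evaluated at $s-\delta(a_1)$. If all these intervals are nonempty, write $\one_{(l_i,u_i)}(z)=(z-l_i)_+^0-(z-u_i)_+^0$ almost everywhere and expand. The $(m-1)$-fold convolution of $z_+^0$ is $z_+^{m-2}/(m-2)!$, so the result is $B_a(s,\lambda)$.
\end{proof}

Integrating first over $\lambda>\max_iy_i$ gives a second form of the formula:
\begin{equation}\label{eq:boxes}
Q_I(n,M)=\sum_aQ_a,\qquad
Q_a=\int_{\mathcal R_a}\omega(y)\one_a(y)\,dy_2\cdots dy_m,\qquad
\omega(y)=\frac{y_1}{(\max_iy_i)^m}.
\end{equation}
Here $\mathcal R_a=\{\delta(a_1)\}\times\prod_{i\ge2}(\delta(a_i-1),\delta(a_i))$, and $\one_a(y)$ indicates that $\Delta_1\in I$ and $|\Delta_i|<1$ for $i\ge2$.

\begin{remark}\label{rem:three}
Take a classical method, $n=3$, $I=(-2,-1)$ and $a=(k-1,M-k)$. The range of integration is then $\delta(M-k-1)<y_2<\delta(k-1)(M-k)/k$. Since $\delta(k-1)/k$ is nondecreasing, only $k>M/2$ contributes, and for such $k$
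\[
Q_a=\frac{M-k}{k}-\frac{\delta(M-k-1)}{\delta(k-1)}=M\Big(\frac1k-\frac1{k+D(k)}\Big).
\]
This recovers the formula of Theorem \ref{thm:WC}.
\end{remark}

\subsection{Asymptotic Limit as \texorpdfstring{$M\to\infty$}{M grows}}
\begin{definition}\label{def:model}
In the \emph{limit model}, $X$ is as before, $\PP(J=j\mid X)=p_j$, and $W_J=-\beta$. Given $X$ and $J$, the other $W_i$ are independent and uniform on $(-\beta,1-\beta)$. We put $r=(1+\sum_iW_i)/S$ and $\Delta_i=W_i-rX_i$, and define $N$ and $\mathcal E_I$ as before.
\end{definition}

\begin{lemma}\label{lem:marg}
Let $U_0,\dots,U_{m-2}$ be independent, uniform on $(0,1)$ and independent of $X$. In the limit model, given $X$, the variable $\Delta_1$ is distributed as
\[
U_0-\beta-p_1(2-m\beta+U_1+\dots+U_{m-2}).
\]
The variable $\Delta_1+\one\{J=1\}$ is distributed as the same expression with $1-m\beta$ in place of $2-m\beta$.
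\end{lemma}

\begin{proof}
Given $X$ and $J$, the variable $\Delta_1$ is distributed as $Y-\beta-p_1(1-m\beta+U_1+\dots+U_{m-2})$ with $Y$ independent of the $U_i$. Here $Y$ is uniform on $(-p_1,0)$ if $J=1$, and uniform on $(0,1-p_1)$ otherwise. These cases have probabilities $p_1$ and $1-p_1$. So, given $X$ alone, $Y$ is uniform on $(-p_1,1-p_1)$ and $Y+\one\{J=1\}$ is uniform on $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
We show that $Q_I(n,M)$ converges at the stated rate to the probability of $\mathcal E_I$ in the limit model, and that this probability is $Q_I(n,\infty)$. Constants may depend on $n$. On $\mathcal R_a$ we have $\max_iy_i\ge(M-1)/m-1$, so $Q_a=O(M^{1-m})$. The $O(M^{m-2})$ vectors $a$ with some $a_i=1$ thus contribute $O(1/M)$ to \eqref{eq:boxes}, and we discard them.

\textbf{Case 1: $\delta(k)=k+\beta$ for $k\ge1$.} Substitute $y=a-w$. Then $w_1=-\beta$, and $(w_2,\dots,w_m)$ ranges over $(-\beta,1-\beta)^{m-1}$. The sum $s=M-1-\sum_iw_i$ does not depend on $a$. With $p=y/s$,
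\[
\omega(y)=s^{1-m}\omega(p),\qquad\Delta_i=w_i-p_i\Big(1+\sum_jw_j\Big).
\]
Fix $w$. The condition $\one_a(y)=1$ says that $p$ lies in a polytope $\Pi_w$ in the unit simplex, with at most $3m$ facets. As $a$ varies, $(p_2,\dots,p_m)$ runs through the points of a translated cubic lattice of mesh $1/s$ in the simplex, apart from $O(M^{m-2})$ points near its boundary. The function $\omega$ is Lipschitz on the simplex, and the boundary of $\Pi_w$ meets $O(M^{m-2})$ lattice cells. Hence, uniformly in $w$,
\[
\sum_a\omega(y)\one_a(y)=\int_{\Pi_w}\omega(p)\,dp_2\cdots dp_m+O(1/M).
\]
The density of the share vector $X/S$ is $\int_0^{1/\max p_i}S^{m-1}dS=1/(m(\max_ip_i)^m)$, and $\omega(p)$ is $mp_1$ times this density. Integrating over $w$ therefore gives the probability of $\mathcal E_I$ in the limit model, up to $O(1/M)$.

\textbf{Case 2: Huntington-Hill and Dean.} Both $\one_a(y)$ and $\omega(y)\,dy_2\cdots dy_m$ are invariant under scaling of $y$. We may therefore scale $\mathcal R_a$ by the factor $(a_1+\frac12)/\delta(a_1)=1+O(a_1^{-2})$, which puts it in the same hyperplane as the box for the modified Webster method. Both boxes have bounded sides. By \eqref{eq:near}, their endpoints in coordinate $i$ differ by $O(1/a_i+M/a_1^2)$. On both boxes $\omega=O(a_1M^{-m})$. The two values of $Q_a$ thus differ by $O(M^{1-m}\sum_{i=1}^m1/a_i)$. Summing over $a$ gives $O(\ln M/M)$, and Case 1 applies to the modified Webster method.

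\textbf{Evaluation.} In the limit model,
\[
\PP(\mathcal E_I)=m\int\frac{x_1}{S}\,\one\{d_1\in I,\ |d_i|<1\text{ for }i\ge2\}\,dx\,dw_2\cdots dw_m,
\]
where $w_1=-\beta$, $d_i=w_i-rx_i$ and $\sum_id_i=-1$. Replace the variable $w_m$ by $r$. Since $dw_m=S\,dr$, the factor $1/S$ cancels. Next replace $w_i$ by $d_i$ for $2\le i<m$. For each $i\ge2$, integration over $x_i$ gives $g_r(d_i)$. Integration over $d_2,\dots,d_{m-1}$ then gives $g_r^{*(m-1)}(-1-d_1)$, with $d_1=-\beta-rx_1$. The result is $Q_I(n,\infty)$. The values for $n=4$ are computed in Appendix \ref{app}.
\end{proof}

\begin{remark}
Both error orders occur for $n=3$. The modified Jefferson method has $P(3,M)=1/(M-1)$ \cite{WC}. The Huntington-Hill and Dean methods have $\delta(k)=k+\frac12-c/k+O(k^{-2})$, with $c=\frac18$ and $c=\frac14$. By Remark \ref{rem:three}, their values of $P(3,M)$ exceed that of the modified Webster method by
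\[
\sum_{2\le l<M/2}\frac{c}{l(M-l)}+O(1/M)=\frac{c\ln M}{M}+O(1/M).
\]
\end{remark}

\section{Probability of Quota Violations for Many States}

\subsection{The Adams and Modified Jefferson Methods}
In this subsection $\beta\in\{0,1\}$, $n\to\infty$ and $M/n\to\infty$. By \eqref{eq:bounds}, $\lambda$ has a deterministic lower bound tending to infinity. Put
\[
\sigma=1-2\beta,\quad\theta_n=\operatorname{frac}(\lambda),\quad
\xi_n=\frac{2S-m}{\sqrt m},\quad
\eta_n=\frac2{\sqrt m}\sum_i\big(W_i-\EE[W_i\mid\F]\big).
\]
Call state $i$ \emph{truncated} if $y_i>\lfloor\lambda\rfloor$. For $i\ne J$ with $a_i\ge2$, put $V_i=\sigma W_i$. By Lemma \ref{lem:density}, given $\F$ these variables are independent. If $i$ is not truncated, $V_i$ is uniform on $(0,1)$. If $i$ is truncated, $V_i$ is uniform on $(1-\theta_n,1)$ for Adams and on $(0,\theta_n)$ for Jefferson.

The first lemma shows that $|r|\to1$. By \eqref{eq:basic}, this is exactly the value at which the largest states begin to violate, so we also need the fluctuations of $r$.

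\begin{lemma}\label{lem:expand}
We have $\xi_n=\EE[\xi_n\mid\F]+o_p(1)$, and $(\xi_n,\eta_n)\to(\xi,\eta)$ in distribution. Moreover,
\begin{align}
\sigma r&=1+\sigma\,\frac{2\beta+\theta_n(1-\theta_n)}{\lambda}+\frac{\sigma\eta_n-\xi_n+o_p(1)}{\sqrt m},\label{eq:r}\\
\lambda&=\frac{2M}{m}-\gamma\xi_n-r+O_p\Big(\frac\gamma{\sqrt m}\Big)=(1+o_p(1))\,\gamma\sqrt m.\label{eq:lambda}
\end{align}
\end{lemma}

\begin{proof}
Given $\F$, the variable $W_i$ has mean $\sigma/2$ and variance $\frac1{12}$, with three kinds of exception. The first is state $J$. The second consists of the truncated states, whose mean is larger by $(1-\theta_n)/2$. The third consists, for Jefferson only, of the one-seat states, whose mean is larger by $\frac12$. By Lemma \ref{lem:tools}(a), the last two classes have $m\theta_n/\lambda+o_p(\sqrt m)$ and $2m/\lambda+o_p(\sqrt m)$ members. Hence
\[
\frac2m\Big(1+\sum_iW_i\Big)=\sigma+\frac{2\beta+\theta_n(1-\theta_n)}{\lambda}+\frac{\eta_n+o_p(1)}{\sqrt m}.
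\]

There are $o_p(m)$ exceptions, and the $W_i$ are bounded and conditionally independent. By the central limit theorem, the conditional law of $\eta_n$ given $\F$ therefore converges in probability to the law of $\eta$. Also $\xi_n\to\xi$ in distribution, and $\operatorname{Var}(\xi_n\mid\F)=O(\lambda^{-2})$. So $\xi_n$ is within $o_p(1)$ of the $\F$-measurable variable $\EE[\xi_n\mid\F]$, and joint convergence follows.

Dividing the last display by $2S/m=1+\xi_n/\sqrt m$ gives \eqref{eq:r}. Expanding $\lambda=M/S-r$ gives \eqref{eq:lambda}.
\end{proof}

\begin{lemma}\label{lem:crit}
With high probability, the violating states are exactly those $i\ne J$ with $a_i\ge2$ and
\begin{equation}\label{eq:crit}
V_i\,(1+r/\lambda)<\sigma ra_i/\lambda-1.
\end{equation}
In particular, $C(n,M)\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:r} we may assume $0<\sigma r<2$. A one-seat state $i\ne J$ has quota $(1+r/\lambda)y_i<2$, since $y_i<1$ for Adams, while $y_i<2$ and $r<0$ for Jefferson. Such a state does not violate. Any other $i\ne J$ has $\sigma\Delta_i=V_i-\sigma rX_i<1$, so it violates exactly when $V_i<\sigma rX_i-1$. Substituting $X_i=(a_i-\sigma V_i)/\lambda$ gives \eqref{eq:crit}.

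It remains to treat $J$. For Jefferson, $\Delta_J=-1+|r|X_J\in(-1,1)$. For Adams, $\Delta_J=-rX_J$ and $X_J=a_J/\lambda$. By Lemma \ref{lem:density}, $\PP(J=j\mid a,\lambda)$ is then proportional to $a_j\one\{a_j<\lambda\}$. Fix $\varepsilon>0$. With high probability these weights sum to at least $\lambda\sum_iX_i\one\{X_i<1-1/\lambda\}\ge\lambda m/3$, and at most $2\varepsilon m$ states have $a_j>(1-\varepsilon)\lambda$. Hence $\PP(X_J>1-\varepsilon)\le6\varepsilon+o(1)$. Since $r\to1$ in probability and $\varepsilon$ is arbitrary, $\PP(|\Delta_J|>1)\to0$. Lemma \ref{lem:reduce} now gives $C(n,M)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:AJ}]
Let $x\in[-\frac12,\frac12)$ be congruent to $2M/m$ modulo $1$. It suffices to prove \eqref{eq:AJ} along subsequences on which
\[
\gamma\to\gamma_0\in[0,\infty],\qquad x\to x_0,\qquad
x/\gamma\to\alpha\in[-\infty,\infty],\qquad x^2/\gamma\to\alpha'\in[0,\infty].
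\]

\textbf{Case 1: $\gamma_0>0$.} Here $\sqrt m/\lambda=O(1)$, so $\zeta_n:=\sqrt m(\sigma r-1)=O_p(1)$ by \eqref{eq:r}. Put $d_i=\sqrt m(1-a_i/\lambda)$. This variable is $\F$-measurable and lies within $\sqrt m/\lambda$ of $\sqrt m(1-X_i)$. Criterion \eqref{eq:crit} becomes
\[
\sqrt m\,V_i(1+r/\lambda)+d_i(1+\zeta_n/\sqrt m)<\zeta_n.
\]
Let $N(z)$ count the $i\ne J$ with $a_i\ge2$ and $\sqrt m\,V_i+d_i<z$. The two factors in parentheses are $1+o_p(1)$, the $V_i$ are positive, and the $d_i$ are bounded below. So for each $\varepsilon>0$, with high probability,
\begin{equation}\label{eq:sandwich}
N(\zeta_n-\varepsilon)\le N\le N(\zeta_n+\varepsilon).
\end{equation}

Fix $R>0$. For $z\le R$, only the states in $H=\{i:d_i<R\}$ can contribute to $N(z)$, and $|H|=O_p(\sqrt m)$. Let $\mathcal G$ be generated by $\F$ and the $y_i$ with $i\notin H$. The terms of $\eta_n$ with $i\in H$ have total conditional variance $O(|H|/m)$ given $\F$. By Lemma \ref{lem:expand}, it follows that $\zeta_n=\zeta_n'+o_p(1)$ for some $\mathcal G$-measurable $\zeta_n'$.

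Given $\mathcal G$, the count $N(z)$ is a sum of independent indicators. Put $\Psi_\infty(z)=z_+^2/2$. We claim that, uniformly in $z\le R$, the largest of their conditional probabilities is $o_p(1)$, and that these probabilities sum to
\begin{equation}\label{eq:mean}
\Psi_{\gamma_0}(z-\theta_n/\gamma_0)+o_p(1).
\end{equation}
A state that is not truncated has probability $(z-d_i)_+/\sqrt m$.

Suppose $\gamma_0=\infty$. By Lemma \ref{lem:tools}(b) there are $O_p(m\theta_n/\lambda)=o_p(\sqrt m)$ truncated states. Each has probability $O(1/(\theta_n\sqrt m))$, so together they contribute $O_p(\sqrt m/\lambda)=o_p(1)$. Up to $o_p(1)$, the other states contribute
\[
\frac1{\sqrt m}\sum_i\big(z-\sqrt m(1-X_i)\big)_+
=\int_0^{z_+}\frac{\#\{i:X_i>1-w/\sqrt m\}}{\sqrt m}\,dw=\frac{z_+^2}2+o_p(1),
\]
by Lemma \ref{lem:tools}(a).

Suppose $\gamma_0<\infty$. Since $r\to\sigma\in\mathbb Z$, equation \eqref{eq:lambda} shows that $\theta_n\to\theta_0:=\operatorname{frac}(x_0-\gamma_0\xi)$ in distribution, jointly with $(\xi_n,\eta_n)$. In particular, $\theta_n$ is bounded away from $0$ and $1$ in probability. The truncated Adams states have $V_i>1-\theta_n$, so with high probability they contribute nothing. Every other state in $H$ has $a_i=\lfloor\lambda\rfloor-l$ with $0\le l=O_p(1)$, and then $d_i=(\theta_n+l)/\gamma_0+o_p(1)$. By Lemma \ref{lem:tools}(a), there are $\sqrt m/\gamma_0+o_p(\sqrt m)$ states for each $l$. The exception is $l=0$ for Jefferson, where truncation multiplies the number of states by $\theta_n$ and divides each probability by $\theta_n$. Summing over $l$ gives \eqref{eq:mean}, and the claim is proved.

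The claim gives $\PP(N(z)=0\mid\mathcal G)=\exp\{-\Psi_{\gamma_0}(z-\theta_n/\gamma_0)\}+o_p(1)$, uniformly in $z\le R$. Apply this at $z=\zeta_n'\pm2\varepsilon$ and use \eqref{eq:sandwich}. Letting $n\to\infty$, then $R\to\infty$ and $\varepsilon\to0$, we obtain
\[
\PP(N=0)=\EE\exp\{-\Psi_{\gamma_0}(\zeta_n-\theta_n/\gamma_0)\}+o(1).
\]
For both methods, $\sigma(2\beta+\theta(1-\theta))-\theta=-\kappa(\theta)$. So by \eqref{eq:r}, the variable $\zeta_n-\theta_n/\gamma_0$ converges in distribution to $\sigma\eta-\xi-\kappa(\theta_0)/\gamma_0$, where the last term is absent if $\gamma_0=\infty$. By symmetry we may replace $\sigma\eta$ by $\eta$. Since $\Psi_\gamma\to\Psi_{\gamma_0}$ locally uniformly, both sides of \eqref{eq:AJ} have the same limit.

\textbf{Case 2: $\gamma_0=0$, modified Jefferson.} Now $\lambda=o_p(\sqrt m)$, so \eqref{eq:r} gives $\sigma r\le1-2/\lambda+O_p(m^{-1/2})<1$ with high probability. Since $a_i<\lambda$, no state satisfies \eqref{eq:crit}, and $P(n,M)\to0$. The right side of \eqref{eq:AJ} also tends to $0$, because $\kappa\ge2$.

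\textbf{Case 3: $\gamma_0=0$, Adams.} Put $u=x-\gamma\xi_n$. Then $u/\gamma$ converges in distribution to $\alpha-\xi$, which is almost surely nonzero. Also $m^{-1/2}=o(\gamma)$. By \eqref{eq:r} and \eqref{eq:lambda}, $\lambda$ is congruent modulo $1$ to a number
\[
u'=u-\theta_n(1-\theta_n)/\lambda+o_p(\gamma).
\]
Since $\theta_n(1-\theta_n)\le\operatorname{dist}(\lambda,\mathbb Z)\le|u'|$, we get $u'=(1+o_p(1))u$. Thus, with high probability, $\theta_n=u'$ if $u>0$ and $\theta_n=1+u'$ if $u<0$. This has two consequences. First, $\sqrt m(1-\theta_n)\to\infty$ in probability. Second, $\theta_n^2/\gamma$ converges in distribution, jointly with $(\xi_n,\eta_n)$, to the variable equal to $\alpha'$ on $\{\xi<\alpha\}$ and to $\infty$ on $\{\xi>\alpha\}$.

A truncated state can violate only if $1-\theta_n<r-1$. By \eqref{eq:r} and the first consequence, this has probability $o(1)$. The other states have $a_i\le\lfloor\lambda\rfloor$. By \eqref{eq:r},
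\[
Z_n:=\sqrt m\Big(\frac{r\lfloor\lambda\rfloor}{\lambda}-1\Big)
=\eta_n-\xi_n-(1+o_p(1))\frac{\theta_n^2}{\gamma}+o_p(1).
\]
If $Z_n\le0$, none of them satisfies \eqref{eq:crit}. On the other hand, $(1+o_p(1))\sqrt m/\gamma$ states have $a_i=\lfloor\lambda\rfloor$, so the least $V_i$ among them is $o_p(m^{-1/2})$. For each fixed $\varepsilon>0$, that state satisfies \eqref{eq:crit} whenever $Z_n>\varepsilon$, outside an event of probability $o(1)$. Therefore
\begin{equation}\label{eq:sector}
P(n,M)\to\PP(\xi<\alpha,\ \eta-\xi>\alpha').
\end{equation}
On the right side of \eqref{eq:AJ}, $\theta^2/\gamma$ has the same limit as $\theta_n^2/\gamma$. Moreover $\Psi_\gamma(z)=0$ for $z\le0$ and $\Psi_\gamma(z)\ge z/\gamma$ for $z>0$. So that side also converges to \eqref{eq:sector}. This proves \eqref{eq:AJ}.

\textbf{The special cases.} The variable $\eta-\xi$ is normal with variance $\frac23$, so
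\[
\EE e^{-(\eta-\xi)_+^2/2}=\tfrac12+\tfrac12\big(1+\tfrac23\big)^{-1/2}.
\]
This gives (1). Statement (2) is Case 2. For (3), if $x=0$ then $\alpha=\alpha'=0$, and \eqref{eq:sector} is the probability of a sector of angle $3\pi/4$, which is $\frac38$. If $|x|$ is bounded away from $0$, then $\alpha'=\infty$ and the limit is $0$.
\end{proof}

\subsection{The Modified Webster, Huntington-Hill and Dean Methods}
Now $\beta=\frac12$, and a violation requires a large deviation of $r$. By the choice of $t$, the variable $W-X/2$ has tilted mean $0$, so $W$ has tilted mean $\mu/2$. The Cram\'er rates for an average of copies of $W$ to exceed $\mu/2$, and for an average of copies of $X$ to fall below $\mu$, are therefore
\[
I_W=t\mu/2-\ln\varphi,\qquad I_X=-t\mu/2-\ln\chi,\qquad\text{with }I_W+I_X=-\ln\rho.
\]

\begin{proof}[Proof of Theorem \ref{thm:W}(1)]
Fix a small $\varepsilon>0$ and an integer $b>1+1/\varepsilon$, and let $n$ be large. Implied constants do not depend on $\varepsilon$. Call $i$ \emph{ordinary} if $i\ne J$, $a_i\ge b$ and $\delta(a_i)<\lambda$. By Lemma \ref{lem:density} and \eqref{eq:near}, the ordinary states have $|W_i-\widetilde W_i|\le\varepsilon$ for variables $\widetilde W_i$ that, given $\F$, are independent and uniform on $(-\frac12,\frac12)$.

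Every other state $i\ne J$ has $X_i<b/\lambda$ or $X_i>1-2/\lambda$. Let $\Omega\in\F$ be the event that at most $\varepsilon m$ states are not ordinary. By \eqref{eq:bounds},
\[
\PP(\Omega^c)\le2^m\Big(\frac{b+2}{M/m-2}\Big)^{\varepsilon m-1},
\]
which decays faster than any exponential in $m$.

\textbf{Upper bound.} We first show that a violation forces $|r|>\frac12-\varepsilon$. If $\Delta_i<-1$, then $rX_i>1+W_i\ge\frac12$. If $\Delta_i>1$, then $a_i\ge2$ and $-rX_i>1-W_i$. For $a_i\ge b$, we have $1-W_i\ge\frac12-\varepsilon$. For $2\le a_i<b$, we have $1-W_i\ge\frac14$ and $X_i\le b/\lambda$, so $|r|>\lambda/(4b)>\frac12$.

A violation therefore implies $\pm\sum_iW_i-S/2>-\varepsilon m-1$ for one choice of sign. Given $\F$, the sum $S$ varies by at most $2m/\lambda\le\varepsilon m$. So on $\Omega$,
\[
\EE\big[e^{t(\pm\sum_iW_i-S/2)}\mid\F\big]\le e^{O(\varepsilon m)}\varphi^m\,\EE\big[e^{-tS/2}\mid\F\big].
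\]
Taking expectations and applying Markov's inequality gives $P(n,M)\le e^{O(\varepsilon m)}\rho^m$.

\textbf{Lower bound.} By Lemma \ref{lem:tools}(d), with probability at least $e^{-mI_X-o(m)}$ the event $\Omega$ holds, $S\le\mu m$, and $X_1,X_2\in(1-2\varepsilon,1-\varepsilon)$. Since $\F$ determines each $X_i$ to within $2/\lambda<\varepsilon$, this event lies inside an event $\Omega'\in\F$ with $\Omega'\subseteq\Omega$ and the following properties. On $\Omega'$ we have $S\le(\mu+\varepsilon)m$, and the first index $j\in\{1,2\}\setminus\{J\}$ is ordinary with $X_j>1-3\varepsilon$.

On $\Omega'$, with conditional probability at least $e^{-mI_W-O(\varepsilon m)}$, we have $\widetilde W_j<-\frac12+\varepsilon$ and the other $\widetilde W_i$ sum to at least $(\mu/2+10\varepsilon)m$. In that case $1+\sum_iW_i\ge(\mu/2+8\varepsilon)m$, so $r\ge\frac12+7\varepsilon$ and
\[
\Delta_j\le-\tfrac12+2\varepsilon-(\tfrac12+7\varepsilon)(1-3\varepsilon)<-1.
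\]
Thus $P(n,M)\ge e^{-O(\varepsilon m)}\rho^m$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

For part (2) we work in the limit model. Let $T$ be a sum of $m-2$ independent variables uniform on $(-\frac12,\frac12)$, and let $U_0$ be uniform on $(0,1)$, with $T$, $U_0$ and $X_1,\dots,X_m$ independent. Put
\[
L(k)=m\,\PP\big(p_1(T+k)>\tfrac12+U_0\big).
\]

\begin{lemma}\label{lem:first}
For each fixed $k$, $L(k)\sim Ke^{tk}m^{-3/2}\rho^m$.
\end{lemma}

\begin{proof}
Let $S'=X_2+\dots+X_m$ and $Y=T-S'/2+k-\frac12$. The event in $L(k)$ can be written as
\[
U_0+\frac{S'}{X_1}\Big(U_0+\frac{1-X_1}{2}\Big)<Y.
\]
Let $f$ be its probability given $(T,S')$. For $z\ge0$ we have $\PP(U_0+(1-X_1)/2<z)\le z^2$, with equality if $z\le\frac12$. Hence $f\le(Y_+/S')^2$ always, and $f=(1+o(1))(Y_+/S')^2$ as $S'\to\infty$, uniformly for bounded $Y$.

Give the summands of $T$ and $S'$ their tilted laws, and write $\EE'$ for the resulting expectation. Then
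\[
L(k)=m\,\varphi^{m-2}\chi^{m-1}e^{t(k-1/2)}\,\EE'[e^{-tY}f].
\]
We have $e^{-tY}f\le1$, and for each $\varepsilon>0$ the event $|S'/m-\mu|>\varepsilon$ has exponentially small tilted probability. Under the tilted laws, $Y$ is a sum of $m-2$ independent centered copies of $W-X/2$ and one further independent bounded term. By Lemma \ref{lem:tools}(c), its density is $O(m^{-1/2})$ everywhere and $(1+o(1))/(\nu\sqrt{2\pi m})$ on bounded sets. By dominated convergence,
\[
\EE'[e^{-tY}f]\sim\frac{1}{\mu^2m^2\nu\sqrt{2\pi m}}\int_0^\infty z^2e^{-tz}\,dz
=\frac{2}{t^3\mu^2\nu\sqrt{2\pi}}\;m^{-5/2}.
\]
Since $\varphi^2\chi=\rho\varphi$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:second}
In the limit model with $\beta=\frac12$, we have $\EE[N(N-1)]=O(m^{-2}\rho^m)$.
\end{lemma}

\begin{proof}
By symmetry we may take $J=1$ and insert the weight $mp_1$. Then $W_1=-\frac12$, and the other $W_i$ and all the $X_i$ are independent and uniform. Put $c=\rho/3$. The event $S<cm$ has probability at most $(cm)^m/m!\le(e\rho/3)^m$, so its contribution is negligible. Off this event the weight is at most $1/c$.

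Fix a sign $\sigma$ and put $e_i=(\frac12+\sigma W_i)+(1-X_i)/2\ge0$. If $r$ has sign $\sigma$ and state $i$ violates, then $|r|>(1+\sigma W_i)/X_i\ge\frac12+e_i$. If two states $i$ and $j$ both violate and $S\ge cm$, multiplying by $S$ gives
\[
\sum_{l\notin\{1,i,j\}}\Big(\sigma W_l-\frac{X_l}{2}\Big)>\frac{cm(e_i+e_j)}{2}-O(1).
\]
The left side is independent of $(e_i,e_j)$. By Markov's inequality, this event has probability at most
\[
O(\rho^m)\;\EE e^{-tcme_i/2}\;\EE e^{-tcme_j/2}.
\]
Each expectation is $O(m^{-2})$ for an index other than $1$, and $O(m^{-1})$ for the index $1$. Summing over both signs and all pairs gives $O\big((m^2\cdot m^{-4}+m\cdot m^{-3})\rho^m\big)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:W}(2)]
By Lemma \ref{lem:marg} and the symmetry of $T$ and $U_0-\frac12$, the expected numbers of states with $\Delta_i<-1$, with $\Delta_i>1$, and with $\Delta_i+\one\{J=i\}<-1$ are $L(1)$, $L(-1)$ and $L(0)$, respectively. Hence
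\[
\EE N=L(1)+L(-1),\qquad\PP(-2<\Delta_J<-1)=L(1)-L(0).
\]
These two quantities differ from $P(n,\infty)=\PP(N\ge1)$ and $C(n,\infty)=\PP(\mathcal E_{(-2,-1)})$, respectively, by at most $\EE[N(N-1)]$. Lemmas \ref{lem:first} and \ref{lem:second} give the result.
\end{proof}

\subsection{Summary of Notation}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$P(n,M)$, $C(n,M)$ & Probability of a violation, and of one caused by nonzero allocations\\
$X_i$, $S$, $p_i$ & Populations of the $m=n-1$ larger states, their sum and their shares\\
$a$, $J$ & Apportionment of $M-1$ seats, and the state next in line\\
$\lambda$, $W_i$, $r$ & Final-seat multiplier, $a_i-\lambda X_i$, and $M/S-\lambda$\\
$\Delta_i$, $N$ & Seats minus quota, and the number of states with $|\Delta_i|>1$\\
$\F$ & $\sigma$-field generated by $(a,J,\lambda)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}
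Under the asymptotic uniform distribution, the comparison of the classical methods depends on the number of states. In a large house with three or four states, the modified Jefferson method violates quota least often. With many states and $M/n^{3/2}\to\infty$, it violates quota as often as the Adams method, while the other three methods almost never do.

The results address three directions proposed by Wunder and Cutrone \cite{WC}: formulas beyond three states, error bounds for finite $M$, and the fraction of violations due to the guaranteed seat. For fixed $n$, the limit law of the linear methods is Janson's \cite{J}. Theorem \ref{thm:limit} adds the rate of convergence, the two nonlinear methods and the evaluation of the probability. Theorem \ref{thm:exact} is related to the volumes of rounding polytopes computed by Drton and Schwingenschl\"ogl \cite{DS}. Heinrich, Pukelsheim and Schwingenschl\"ogl \cite{HPS04,HPS05} also studied rounding errors for random shares, and let first the house size and then the number of states grow to find the limit law of the Sainte-Lagu\"e divergence. Analogous probabilities for the Alabama paradox appear in \cite{JL,Mc}.

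Two questions remain. The many-state theorems assume $M/n\to\infty$, so for bounded $M/n$ only the exact formula applies. They also depend on the population model. Theorem \ref{thm:AJ} in particular reflects the fact that the largest of many uniform populations is about twice the average. It would be useful to have analogues for the heavy-tailed distributions that better describe real federations.

\appendix
\section{The Four-State Constants}\label{app}
Let $m=3$. By Lemma \ref{lem:marg}, for $\beta=0$, $\frac12$ and $1$ the variable $\Delta_1$ is distributed as
\[
U_0-p_1(2+U_1),\qquad U_0-\tfrac12-p_1(\tfrac12+U_1),\qquad U_0-1+p_1(1-U_1),
\]
respectively. In each case $\Delta_i<1$ for all $i$. Since $\sum_i\Delta_i=-1$, at most one state violates, and $P(4,\infty)=3\PP(\Delta_1<-1)$. For $\beta=1$ this is $0$. Otherwise it is $3\EE G(v)$, where $v=(2+U_1)/(1+U_0)$ for $\beta=0$ and $v=(\frac12+U_1)/(\frac12+U_0)$ for $\beta=\frac12$. Here $G(v)=\PP(X_2+X_3<(v-1)X_1)$ vanishes for $v\le1$, and
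\[
G(v)=\frac{(v-1)^2}{6}\quad(1\le v\le2),\qquad
G(v)=\frac{v-2+(3-v)^3/6}{v-1}\quad(2\le v\le3).
\]
The table lists the density of $v$ on each range and the integral of $G$ against it.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cccl}
\toprule
$\beta$ & Range & Density & Integral\\
\midrule
$0$ & $[1,\frac32]$ & $2-2/v^2$ & $\frac23\ln\frac32-\frac{19}{72}$\\
$0$ & $[\frac32,2]$ & $5/(2v^2)$ & $\frac5{18}-\frac56\ln\frac43$\\
$0$ & $[2,3]$ & $(9-v^2)/(2v^2)$ & $\frac92\ln3-\frac{19}6\ln2-\frac{193}{72}$\\
$\frac12$ & $[1,2]$ & $(9-v^2)/(8v^2)$ & $\frac{79}{288}-\frac38\ln2$\\
$\frac12$ & $[2,3]$ & $(9-v^2)/(8v^2)$ & $\frac98\ln3-\frac{19}{24}\ln2-\frac{193}{288}$\\
\bottomrule
\end{tabular}
\end{center}
Adding the entries for each $\beta$ and multiplying by $3$ gives the values in Theorem \ref{thm:limit}.

\begin{thebibliography}{99}
\bibitem{BY} M. L. Balinski and H. P. Young, \emph{Fair Representation: Meeting the Ideal of One Man, One Vote}, 2nd ed., Brookings Institution Press, 2001.
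\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
\bibitem{DS} M. Drton and U. Schwingenschl\"ogl, Surface volumes of rounding polytopes, \emph{Linear Algebra Appl.} 378 (2004), 71--91.
\bibitem{F} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, 1971.
\bibitem{HPS04} L. Heinrich, F. Pukelsheim and U. Schwingenschl\"ogl, Sainte-Lagu\"e's chi-square divergence for the rounding of probabilities and its convergence to a stable law, \emph{Statist. Decisions} 22 (2004), 43--59.
\bibitem{HPS05} L. Heinrich, F. Pukelsheim and U. Schwingenschl\"ogl, On stationary multiplier methods for the rounding of probabilities and the limiting law of the Sainte-Lagu\"e divergence, \emph{Statist. Decisions} 23 (2005), 117--129.
\bibitem{J} S. Janson, Asymptotic bias of some election methods, \emph{Ann. Oper. Res.} 215 (2014), 89--136; arXiv:1110.6369.
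\bibitem{JL} S. Janson and S. Linusson, The probability of the Alabama paradox, \emph{J. Appl. Probab.} 49 (2012), 773--794.
\bibitem{Mc} D. McCune, A geometric view of some apportionment paradoxes, revisited, arXiv:2610.40682, 2026.
\bibitem{SW} G. R. Shorack and J. A. Wellner, \emph{Empirical Processes with Applications to Statistics}, Wiley, 1986.
\bibitem{WC} T. C. Wunder and J. W. Cutrone, Probability of quota violations in divisor apportionment methods with nonzero allocations, arXiv:2605.06556, 2026.
\end{thebibliography}

\end{document}
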